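# Sharp Hellinger Certificates for Blackbox Functions from Moments and from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Weber et al. (2022) bound the worst-case risk of a blackbox model over a Hellinger ball using the mean and variance of a loss with values in $[0,M]$. Their certificate covers a restricted range of radii, and its gap to the true worst-case risk need not vanish with more data. We remove both limitations, with optimal constants. First, we give the best certificate based on $d$ moments, for every radius. It exceeds the worst-case risk by at most $M\tan^2\frac{\pi}{2d+4}$, and this value is attained. The case $d=2$ is the bound of Weber et al. Second, each of these certificates, and the exact dual formula itself, can be evaluated at the empirical distribution of $n$ samples. The result is valid with probability $1-\delta$ once the radius, measured as an angle, is enlarged by $\arccos(\delta^{1/(2n)})$. No smaller enlargement is valid. The proof rests on a maximal inequality that lets the dual variable be optimized on the data without a union bound.

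## 1 Introduction

A deployed model rarely sees the distribution on which it was validated. Guarantees that survive such a change are the subject of *distributional robustness*. Let $P$ be the data distribution on a space $\mathcal Z$, and let $\ell:\mathcal Z\to[0,M]$ be the loss of a fixed model. The quantity to be certified is

$$
\sup_{Q:\,H(P,Q)\le\rho}\mathbb E_Q[\ell(Z)], \tag{1}
$$

where $H$ is the Hellinger distance. A certificate is *blackbox* if it uses only $M$ and information about the values of the loss under $P$.

Table 1 summarizes what is known. If the whole law of the loss is available, convex duality evaluates (1). The main theorem of Weber et al. (2022) needs only two moments, but leaves a gap. For the exact value estimated from samples, sample complexity bounds are known. Sharp finite-sample inequalities exist for $\rho=0$, where (1) is a mean. For $\rho>0$ the dual formula contains a variable that must be fitted to the data, and those inequalities do not apply.

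| Ref. | Input | Radius | Guarantee |
|---|---|---|---|
| Ben-Tal et al. (2013) | law of the loss | any | exact value |
| Weber et al. (2022) | two moments, or samples | restricted | upper bound with a persistent gap |
| Li (2026) | samples | any | order of the sample complexity |
| Xu et al. (2026) | samples of a binary loss | any | asymptotically tight confidence bounds |
| Ming et al. (2026) | samples | $\rho=0$ | sharp tail inequality |
| Theorem 2.2 | $d$ moments | any | best bound, exact worst-case gap |
| Theorem 3.1 | samples | any | smallest valid enlargement of the radius |

*Table 1: Certificates for divergence balls.*

Our contributions are the following.

- We extend the mean–variance certificate to an optimal certificate for any number of moments, and determine its largest possible gap exactly.
- We prove a sharp finite-sample inequality between the worst-case risks around the true and the empirical distributions. It holds for every bounded loss, sample size and radius.
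- We compare the resulting certificate with all valid certificates. It is optimal on constant samples, and at every distribution its excess radius is optimal up to a factor of about two for small $\delta$.

## 2 Distributional Robustness from Moments

It is convenient to measure Hellinger balls by an angle.

**Definition 2.1 (Hellinger angle).** For probability measures $P,Q$ on $\mathcal Z$, let

$$
\angle(P,Q)=\arccos\int\sqrt{dP\,dQ}=\arccos\big(1-H^2(P,Q)\big).
$$

With $\alpha=\arccos(1-\rho^2)\in[0,\pi/2]$, the risk (1) is

$$
R(\alpha,P)=\sup\{\mathbb E_Q[\ell]:\angle(P,Q)\le\alpha\}.
$$

Throughout, a radius larger than $\pi/2$ is read as $\pi/2$.

Put $X=M-\ell(Z)$ and $S_\infty(t)=\mathbb E_P[1/(X+t)]$ for $t>0$. If $\angle(P,Q)\le\alpha$, the Cauchy–Schwarz inequality gives

$$
\cos^2\alpha\le S_\infty(t)\,\big(\mathbb E_Q[X]+t\big). \tag{2}
$$

Any upper bound on $S_\infty(t)$ therefore yields a certificate.

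To obtain one from $d\ge1$ moments, let $k=\lfloor d/2\rfloor$. Set $w(x)=x$ if $d$ is even and $w(x)=x(M-x)$ if $d$ is odd. For a polynomial $q$ of degree less than $k$ (so $q=0$ if $k=0$), define

$$
p_{t,q}(x)=\frac1{x+t}\left[1+\frac{w(x)}{|w(-t)|}\big(1-(x+t)q(x)\big)^2\right].
$$

The bracket vanishes at $x=-t$, so $p_{t,q}$ is a polynomial of degree at most $d$. It dominates $1/(x+t)$ on $[0,M]$. Minimizing its expectation is a least-squares problem, whose value is

$$
S_d(t):=\min_q\mathbb E_P[p_{t,q}(X)]=\frac{a-g^\top G^{+}g}{|w(-t)|}.
$$

Here $g_i=\mathbb E_P[w(X)X^i]$, and $G^+$ is the pseudoinverse of the Gram matrix $G_{ij}=\mathbb E_P[w(X)(X+t)X^{i+j}]$, for $0\le i,j<k$. The constant is $a=1$ for even $d$ and $a=t+\mathbb E_P[\ell]$ for odd $d$. For $d\in\{1,2,\dots,\infty\}$, our certificate is

$$
U_d(\alpha,P)=M-\sup_{t>0}\left\{\frac{\cos^2\alpha}{S_d(t)}-t\right\}. \tag{3}
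$$

It is nondecreasing in $\alpha$ and equals $M$ at $\alpha=\pi/2$.

By classical duality, $R=U_\infty$ whenever $\ell$ attains the value $M$ (Lemma A.1). A blackbox method cannot exclude an unseen input with loss $M$, so $U_\infty$ is the benchmark.

**Theorem 2.2.** *Let $d\ge1$ be finite and put $\gamma_d=M\tan^2\frac{\pi}{2d+4}$.*

1. *For every loss $\ell:\mathcal Z\to[0,M]$, every $P$ and every $\alpha\in[0,\pi/2]$,*
$$
R(\alpha,P)\le U_\infty(\alpha,P)\le U_{d+1}(\alpha,P)\le U_d(\alpha,P)\le U_\infty(\alpha,P)+\gamma_d.
$$
2. *For every $(P,\ell)$ there is a pair $(P',\ell')$, with $\ell'$ valued in $[0,M]$ and the same first $d$ loss moments, whose worst-case risk equals $U_d(\alpha,P)$ for all $\alpha$.*
3. *There are $P,\ell,\alpha$ with $R(\alpha,P)=U_\infty(\alpha,P)=U_d(\alpha,P)-\gamma_d$.*

The proof is in Appendix A. We make two observations.

First, let $\bar x=M-\mathbb E_P[\ell]>0$ and let $\sigma^2$ be the variance of the loss. Then $1/S_2(t)=t+t\bar x^2/(\sigma^2+t\bar x)$, and optimizing over $t$ gives

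$$
U_2(\alpha,P)=M-\frac{(\bar x\cos\alpha-\sigma\sin\alpha)_+^2}{\bar x}. \tag{4}
$$

(If $\bar x=0$, then $U_2=M$.) Substituting $\cos\alpha=1-\rho^2$ recovers Theorem 2.2 of Weber et al. (2022). Their restriction on $\rho$ is exactly $\bar x\cos\alpha\ge\sigma\sin\alpha$. By part 2, improving their bound requires information beyond the mean and variance.

Second, parts 2 and 3 show that no certificate based on $d$ moments can guarantee a gap below $\gamma_d$. For $d=2$ this gap is $(3-2\sqrt2)M\approx0.172M$. For $d=4,6,14$ it is about $0.072M$, $0.040M$ and $0.010M$.

## 3 Certifying Out-of-domain Generalization from Samples

Let $Z_1,\dots,Z_n$ be i.i.d. from $P$, with empirical distribution $\hat P_n$. If $P$ has no atoms, then $\angle(P,\hat P_n)=\pi/2$, so the triangle inequality is of no use. For this reason Weber et al. (2022) set aside balls around $\hat P_n$ and estimate the two moments separately. We show that the worst-case risk nevertheless behaves as if $\hat P_n$ were within an angle of order $n^{-1/2}$ of $P$.

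### 3.1 Finite Sample Results

**Theorem 3.1.** *For every loss $\ell:\mathcal Z\to[0,M]$, every $P$, every $n\ge1$ and all $0\le\alpha<\beta\le\pi/2$,*

$$
\mathbb P\big(U_\infty(\alpha,P)>U_\infty(\beta,\hat P_n)\big)\le\cos^{2n}(\beta-\alpha), \tag{5}
$$

$$
\mathbb P\big(U_\infty(\alpha,\hat P_n)>U_\infty(\beta,P)\big)\le\cos^{2n}(\beta-\alpha). \tag{6}
$$

*If $\beta<\pi/2$, the supremum of the left side of (5) over all $(P,\ell)$ equals the right side.*

The proof is in Appendix B. Inequality (6) is a Chernoff bound at one fixed value of $t$ in (3). Inequality (5), which is the one needed for certification, is harder because its event is a union over all $t>0$. The theorem shows that this union costs nothing.

For $\delta\in(0,1)$ define

$$
\varepsilon_{n,\delta}=\arccos\big(\delta^{1/(2n)}\big)\le\sqrt{\ln(1/\delta)/n}.
$$

The inequality follows from $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$. Put $\gamma_\infty=0$.

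**Corollary 3.2 (Finite-sample certificate).** *Fix $\alpha\in[0,\pi/2]$ and let $\varepsilon=\varepsilon_{n,\delta}$. With probability at least $1-\delta$, simultaneously for all $d\in\{1,2,\dots,\infty\}$,*

$$
R(\alpha,P)\le U_d(\alpha+\varepsilon,\hat P_n). \tag{7}
$$

*Also with probability at least $1-\delta$, simultaneously for all $d$,*

$$
U_d(\alpha+\varepsilon,\hat P_n)\le U_\infty(\alpha+2\varepsilon,P)+\gamma_d\le U_\infty(\alpha,P)+2M\varepsilon+\gamma_d. \tag{8}
$$

For $d=2$, this says that (4) remains valid with the empirical mean and variance inserted, provided $\alpha$ becomes $\alpha+\varepsilon$. For $d=\infty$ it reads

$$
\sup_{Q:\,H(P,Q)\le\rho}\mathbb E_Q[\ell]\ \le\ \inf_{u>M}\left\{u-\frac{\cos^2(\alpha+\varepsilon)}{\frac1n\sum_{i=1}^n\frac1{u-\ell(Z_i)}}\right\}.
$$

This is a one-dimensional convex minimization. By (8), with probability at least $1-\delta$ its value exceeds the benchmark by at most $2M\sqrt{\ln(1/\delta)/n}$, whatever the radius.

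### 3.2 Comparison with Arbitrary Certificates

Call a measurable map $C:[0,M]^n\to\mathbb R$ an *$(\alpha,\delta)$-certificate* if, for every $(\mathcal Z,P,\ell)$,

$$
\mathbb P\big(C(\ell(Z_1),\dots,\ell(Z_n))\ge R(\alpha,P)\big)\ge1-\delta.
$$

**Proposition 3.3.** *Let $C$ be an $(\alpha,\delta)$-certificate.*

1. *For every $v\in[0,M]$, we have $C(v,\dots,v)\ge M-(M-v)\cos^2(\alpha+\varepsilon_{n,\delta})$. The certificate (7) attains equality for every $d\ge2$.*
2. *If $\delta<1/4$, then for every $(P,\ell)$, we have $C\ge U_\infty(\alpha+\varepsilon_{n,4\delta},P)$ with probability at least $\delta$.*

By part 1, if $\alpha+\varepsilon_{n,\delta}\le\pi/2$, the enlargement in (7) cannot be reduced at all. Part 2 should be read together with (8). At every distribution, any certificate pays an extra angle of at least $\varepsilon_{n,4\delta}$ at its upper $\delta$-quantile. Ours, with $d=\infty$, pays at most $2\varepsilon_{n,\delta}$. We do not claim the optimal leading constant at each individual distribution.

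### 3.3 Specific Radii and Loss Functions

**Largest tolerable shift.** Fix a target risk $r$. With probability at least $1-\delta$, every $\alpha$ with $U_\infty(\alpha+\varepsilon,\hat P_n)\le r$ satisfies $R(\alpha,P)\le r$. Indeed, as $\alpha$ ranges over the radii with $R(\alpha,P)>r$, the events $\{U_\infty(\alpha+\varepsilon,\hat P_n)\le r\}$ are nested and each has probability at most $\delta$. The radius may therefore be chosen from the data.

**All radii at once.** Apply (7) at the angles $j\pi/(2J)$, $1\le j\le J$, with $\delta/J$ in place of $\delta$. This certifies all radii simultaneously, with enlargement $\varepsilon_{n,\delta/J}+\pi/(2J)$.

**Loss functions.** Lower certificates follow by applying the results to $M-\ell$. For the 0-1 loss the mean determines the law, so all the $U_d$ coincide, and inserting a Clopper–Pearson bound into (4) is at least as good as (7). Our gains concern losses with more than two values, such as the Jensen–Shannon loss.

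## 4 Worked Examples

Both examples are direct evaluations of closed forms, with $M=1$.

**Moments.** Let the loss be $0$ or $2-\sqrt2$ with equal probability, and take $\alpha=\pi/4$. This radius is within the range allowed by Weber et al. (2022), whose bound is $3-3/\sqrt2\approx0.879$. Four moments give $U_4=U_\infty=1/\sqrt2\approx0.707$. This is the extremal case in part 3 of Theorem 2.2.

**Samples.** Take $n=2000$, $\delta=0.01$ and $\alpha=\pi/6$, and suppose all observed losses are zero. The plug-in value is $0.25$.

| Method | Certificate |
|---|---|
| Dvoretzky–Kiefer–Wolfowitz band (Massart, 1990) with exact duality | 0.424 |
| Mean and variance bounds of Weber et al. (2022, Appendix B) in (4) | 0.339 |
| Corollary 3.2, optimal here by Proposition 3.3 | 0.293 |

Corollary 3.1 of Weber et al., as printed, gives $0.303$. It reduces to the sample mean at $\rho=0$ because an additive Hoeffding term is missing, so the table follows their appendix.

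## 5 Related Work

The mean–variance certificate of Weber et al. (2022) builds on the Gram determinant method of Weinhold (1968). Nishiyama (2020) found the tight lower bound on the Hellinger distance given the means and variances of both distributions. The identity $R=U_\infty$ is an instance of divergence duality (Ben-Tal et al., 2013), and the product form (2) goes back to Alberti (1983). Bounding quantities such as $S_\infty(t)$ by quadrature is also classical (Karlin & Studden, 1966; Golub, 1974). The validity of $U_d$ and part 2 of Theorem 2.2 come from combining these two tools. To our knowledge, the exact gap $\gamma_d$ is new.

Divergence balls around $\hat P_n$ give asymptotically calibrated bounds on the unshifted risk (Duchi et al., 2021). For a fixed positive radius around $P$, Duchi & Namkoong (2021) and Li (2026) study estimation rates. Xu et al. (2026) certify binary losses, chiefly under transport shifts, and handle the dual variable through a confidence band for a distribution function.

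The closest antecedent of Theorem 3.1 is Ming et al. (2026), who proved a conjecture of Wang and Zhao on optimized products of affine functions. Their inequality contains the case $\kappa=0$ of our Lemma B.1 and implies (5) for $\alpha=0$. We borrow their idea of stopping at a first passage and exploiting monotonicity. Our lemma treats ratios of affine functions, whose mean can first rise and then fall along the parameter, as positive radii require. At $\alpha=0$, their bound and the Gaffke bound validated by Vlassis & Thomas (2026) are at least as strong as (7). Part 2 of Proposition 3.3 uses Le Cam's two-point method.

## 6 Conclusion

Blackbox Hellinger certification loses accuracy by keeping finitely many moments and by seeing finitely many samples. We have determined both losses exactly in the worst case: $M\tan^2\frac{\pi}{2d+4}$ in risk and $\arccos(\delta^{1/(2n)})$ in angle. We leave open whether similarly exact statements hold for other divergences.

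## References

Alberti, P. M. A note on the transition probability over C\*-algebras. *Letters in Mathematical Physics*, 7, 1983.

Ben-Tal, A., den Hertog, D., De Waegenaere, A., Melenberg, B., and Rennen, G. Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*, 59(2), 2013.

Duchi, J. C., Glynn, P. W., and Namkoong, H. Statistics of robust optimization: A generalized empirical likelihood approach. *Mathematics of Operations Research*, 2021.

Duchi, J. C. and Namkoong, H. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 49(3), 2021.

Golub, G. H. Bounds for matrix moments. *Rocky Mountain Journal of Mathematics*, 4(2), 1974.

Karlin, S. and Studden, W. J. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

Li, Y. Sample average approximation for distributionally robust optimization with φ-divergences. arXiv:2604.10855, 2026.

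Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

Nishiyama, T. A tight lower bound for the Hellinger distance with given means and variances. arXiv preprint, 2020.

Vlassis, N. and Thomas, P. S. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.

Weber, M., Li, L., Wang, B., Zhao, Z., Li, B., and Zhang, C. Certifying out-of-domain generalization for blackbox functions. *ICML*, 2022. arXiv:2202.01679.

Weinhold, F. Lower bounds to expectation values. *Journal of Physics A*, 1(3), 1968.

Xu, H., Lanzetti, N., and Paccagnan, D. Tight out-of-distribution assessment and certification of learning-based methods. arXiv:2612.50624, 2026.

## A Proof of Theorem 2.2

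Each $U_d$ depends only on the law $\mu$ of $X$. Any law on $[0,M]$ arises in the *canonical problem* $\mathcal Z=[0,M]$, $\ell(x)=M-x$, in which the loss attains $M$.

### A.1 Duality and quadrature

We include a proof of the known duality formula.

**Lemma A.1.** *We have $R(\alpha,P)\le U_\infty(\alpha,P)$, with equality if $\ell(z_0)=M$ for some $z_0$.*

*Proof.* The inequality follows from (2). For equality, write $S=S_\infty$, $c=\cos\alpha$ and $\Phi(t)=c^2/S(t)-t$.

If $c=1$, then $\Phi(t)=\mathbb E_P[X/(X+t)]/S(t)\to\mathbb E_P[X]$ as $t\to\infty$, which proves the claim.

Let $c<1$. Then $\Phi(t)\le c^2(M+t)-t\to-\infty$, and

$$
\Phi'(t)=\frac{c^2\,\mathbb E_P[(X+t)^{-2}]}{S(t)^2}-1\ge-1.
$$

Whenever $\Phi'(t)\le0$, the measure

$$
Q_t=\frac{c^2}{S(t)^2(X+t)^2}\,P-\Phi'(t)\,\delta_{z_0}
$$

is a probability measure. It satisfies $\int\sqrt{dP\,dQ_t}\ge c$ and $\mathbb E_{Q_t}[X]=\Phi(t)-t\Phi'(t)$. If $\Phi'$ has a zero, take $t$ there. Otherwise $\Phi'<0$ everywhere, and we let $t\downarrow0$. In both cases the infimum of $\mathbb E_Q[X]$ over the ball is at most $\sup\Phi$. ∎

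We use the existence of Gauss–Radau rules (even $d$) and Gauss–Lobatto rules (odd $d$), also called principal representations (Karlin & Studden, 1966, Chapter II):

> For every probability measure $\mu$ on $[0,M]$ there is a probability measure $\nu_d$ on $[0,M]$ with the same first $d$ moments, concentrated on the zeros of $w$ and at most $k=\lfloor d/2\rfloor$ further points.

For every admissible $q$,

$$
\int p_{t,q}\,d\mu=\int p_{t,q}\,d\nu_d\ge\int\frac{d\nu_d(x)}{x+t}.
$$

Equality holds when $q$ interpolates $1/(x+t)$ at those further points. Hence

$$
S_d(t)=\int\frac{d\nu_d(x)}{x+t}\qquad\text{for all }t>0. \tag{9}
$$

Lemma A.1, applied to the canonical problem with law $\nu_d$, now proves part 2.

Integrating $p_{t,q}(x)\ge1/(x+t)$ against $\mu$ and against $\nu_{d+1}$ gives $S_d\ge S_\infty$ and $S_d\ge S_{d+1}$ for every $d$. This proves all of part 1 except its last inequality.

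### A.2 Upper bound on the gap

Write $N=d+2$ and $\gamma=\gamma_d$, so that $\gamma/(M+\gamma)=\sin^2\frac{\pi}{2N}$. With $T_N$ the Chebyshev polynomial of the first kind, define

$$
F(x)=\frac12\left[1+T_N\Big(1-2\,\frac{x+\gamma}{M+\gamma}\Big)\right],\qquad x_j=-\gamma+(M+\gamma)\sin^2\frac{j\pi}{2N}\quad(0\le j\le N).
$$

Then $x_0=-\gamma$, $x_1=0$ and $x_N=M$. We have $0\le F\le1$ on $[-\gamma,M]$, with $F(x_j)=1$ for even $j$ and $F(x_j)=0$ for odd $j$. The interior zeros are double, so these account for all $N$ zeros of $F$. Therefore

$$
F(x)=\frac{x^2}{\gamma^2}V(x),\qquad V(x)=\prod_{i=1}^d\frac{r_i-x}{r_i+\gamma},\qquad r_i\in(0,M].
$$

On $[0,M]$ we have

$$
V(x)\ge0,\qquad x^2V(x)\le\gamma^2,\qquad xV(x)\le\gamma. \tag{10}
$$

The first two statements express $0\le F\le1$. The third follows from the second when $x\ge\gamma$. When $0\le x\le\gamma$, it holds because each factor of $V$ has modulus at most one.

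**Lemma A.2.** *For every $t>0$ there is a polynomial $p$ of degree at most $d$ such that*

$$
\frac1{x+t+\gamma}\le p(x)\le\frac1{x+t}\qquad(0\le x\le M).
$$

*Proof.* Put $u=t+\gamma$, and note that $V(-u)\ge1$. Let

$$
p(x)=\frac1{x+u}\left[1+\frac{xV(x)}{uV(-u)}\right]. \tag{11}
$$

The bracket vanishes at $x=-u$, so $p$ is a polynomial of degree at most $d$. The lower bound holds since $V\ge0$. By (10), $(x+t)\,xV(x)\le\gamma^2+t\gamma=\gamma u$. The bracket is therefore at most $1+\gamma/(x+t)=(x+u)/(x+t)$, which is the upper bound. ∎

By (9) and Lemma A.2,

$$
S_d(t+\gamma)\le\int p\,d\nu_d=\int p\,d\mu\le S_\infty(t).
$$

Thus $M-U_d(\alpha,P)\ge\cos^2\alpha/S_\infty(t)-t-\gamma$ for all $t>0$. Taking the supremum over $t$ completes part 1.

### A.3 The gap is attained

Consider the divided-difference weights

$$
c_j=\prod_{1\le i\le N,\ i\ne j}(x_j-x_i)^{-1},\qquad 1\le j\le N.
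$$

They alternate in sign, and $\sum_jc_jf(x_j)=0$ for every polynomial $f$ of degree at most $N-2=d$. Normalize the masses $|c_j|$ at the points $x_j$ with even $j$ to a probability measure $\mu$, and those with odd $j$ to a probability measure $\nu$. Then $\mu$ and $\nu$ have the same first $d$ moments.

Take $u=\gamma$ in (11). The resulting polynomial equals $1/(x_j+\gamma)$ at $x_j$ for odd $j$, where $x_jV(x_j)=0$. It equals $1/x_j$ for even $j\ge2$, where $x_j^2V(x_j)=\gamma^2$. Consequently

$$
\int\frac{d\mu(x)}x=\int\frac{d\nu(x)}{x+\gamma}. \tag{12}
$$

Let $s_i(t)=\int(x+t)^{-i}d\nu(x)$ and $h=1/s_1$. By Cauchy–Schwarz,

$$
h'=s_2/s_1^2\ge1,\qquad h''=2(s_2^2-s_1s_3)/s_1^3\le0.
$$

Choose $\alpha$ with $\cos^2\alpha=1/h'(\gamma)$. The concave function $h(t)\cos^2\alpha-t$ is then maximal at $t=\gamma$. In the canonical problem this gives

$$
U_d(\alpha,\mu)=U_d(\alpha,\nu)\ge U_\infty(\alpha,\nu)=M-h(\gamma)\cos^2\alpha+\gamma.
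$$

Letting $t\downarrow0$ in (3) and using (12) gives $U_\infty(\alpha,\mu)\le M-h(\gamma)\cos^2\alpha$. The gap at $\mu$ is therefore at least $\gamma$, and by part 1 it equals $\gamma$. This proves part 3. ∎

## B Proofs of the Finite Sample Results

### B.1 A maximal inequality

**Lemma B.1.** *Let $Y_1,\dots,Y_n$ be i.i.d. bounded random variables with $Y_i\ge-1$, and let $\kappa\in[0,1)$. For $\lambda\in[0,1]$ put*

$$
e_\lambda(y)=\frac{1+\lambda y}{1+\kappa\lambda y},\qquad W_\lambda=\prod_{i=1}^ne_\lambda(Y_i),\qquad\varphi(\lambda)=\mathbb E[e_\lambda(Y_1)].
$$

*Then for every $b>0$,*

$$
\mathbb P\Big(\max_{0\le\lambda\le1}W_\lambda\ge b\Big)\le\frac1b\max_{0\le\lambda\le1}\varphi(\lambda)^n.
$$

*Proof.* For $y\ge-1$ the denominator is at least $1-\kappa$, and $e_\lambda(y)$ is nonnegative and nondecreasing in $y$. With dots denoting derivatives in $\lambda$,

$$
\dot e_\lambda(y)=\frac{(1-\kappa)y}{(1+\kappa\lambda y)^2},\qquad\ddot e_\lambda(y)=-\frac{2\kappa(1-\kappa)y^2}{(1+\kappa\lambda y)^3}.
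$$

So $\dot e_\lambda(y)$ has the sign of $y$, and $\varphi$ is concave with $\varphi(0)=1$. All quantities below are bounded, which justifies exchanging derivatives, integrals and expectations.

Let $\tau$ be the first $\lambda$ with $W_\lambda\ge b$, and let $\tau=1$ if there is none. Put $I_\lambda=\mathbf 1\{\max_{u\le\lambda}W_u<b\}$, which equals $\mathbf 1\{\lambda<\tau\}$ for $\lambda<1$. Then

$$
b\,\mathbf 1\Big\{\max_\lambda W_\lambda\ge b\Big\}\le W_\tau=1+\int_0^1I_\lambda\dot W_\lambda\,d\lambda. \tag{13}
$$

The indicator $I_\lambda$ is nonincreasing in each $Y_i$. Let $I_\lambda^{(i)}$ be its value when $Y_i$ is replaced by $0$. If $Y_i\ge0$, then $I_\lambda\le I_\lambda^{(i)}$ and $\dot e_\lambda(Y_i)\ge0$. If $Y_i<0$, both inequalities reverse. In either case,

$$
I_\lambda\,\dot e_\lambda(Y_i)\le I^{(i)}_\lambda\,\dot e_\lambda(Y_i).
$$

Let $W^{(i)}_\lambda=\prod_{j\ne i}e_\lambda(Y_j)\ge0$, so that $\dot W_\lambda=\sum_iW_\lambda^{(i)}\dot e_\lambda(Y_i)$. The product $I_\lambda^{(i)}W_\lambda^{(i)}$ is independent of $Y_i$, and its mean lies in $[0,\varphi(\lambda)^{n-1}]$. Hence

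$$
\mathbb E[I_\lambda\dot W_\lambda]\le\sum_{i=1}^n\mathbb E\big[I^{(i)}_\lambda W^{(i)}_\lambda\big]\,\dot\varphi(\lambda)\le n\,\varphi(\lambda)^{n-1}\,\dot\varphi(\lambda)_+.
$$

Let $\lambda^*$ maximize $\varphi$. By concavity, $\dot\varphi\ge0$ before $\lambda^*$ and $\dot\varphi\le0$ after it. The right side thus integrates over $[0,1]$ to $\varphi(\lambda^*)^n-1$. Taking expectations in (13) finishes the proof. ∎

### B.2 Proof of Theorem 3.1

Write $L(\theta)=M-U_\infty(\theta,P)$ and $\hat L(\theta)=M-U_\infty(\theta,\hat P_n)$. Both are nonnegative and nonincreasing. Let $\hat{\mathbb E}$ denote the sample average.

If $\beta=\pi/2$, both events are empty. Both events grow with $\alpha$, so the case $\alpha=0$ follows by letting $\alpha\downarrow0$. Assume therefore that $0<\alpha<\beta<\pi/2$.

**Change of variables.** For $m>0$ put $Y=X/m-1$. If $\lambda=m/(m+t)$, then $1+\lambda Y=(X+t)/(m+t)$. By (3),

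$$
L(\theta)\le m\iff\mathbb E\frac1{1+\lambda Y}\ge\cos^2\theta\quad\text{for all }\lambda\in[0,1). \tag{14}
$$

The same equivalence holds for $\hat L$ and $\hat{\mathbb E}$.

Choose $\kappa=\tan\alpha/\tan\beta\in(0,1)$, and set

$$
A=\cos^2\alpha+\frac{\sin^2\alpha}\kappa=\frac{\cos\alpha\,\cos(\beta-\alpha)}{\cos\beta},\qquad B=\cos^2\beta+\kappa\sin^2\beta=\frac{\cos\beta\,\cos(\beta-\alpha)}{\cos\alpha}.
$$

Then $AB=\cos^2(\beta-\alpha)$. The function $e_\lambda$ of Lemma B.1 satisfies

$$
e_\lambda(y)=\frac1\kappa-\frac{1-\kappa}{\kappa}\cdot\frac1{1+\kappa\lambda y},\qquad\frac1{e_\lambda(y)}=\kappa+\frac{1-\kappa}{1+\lambda y},
$$

the second identity for $\lambda<1$. Together with (14), these give

$$
L(\alpha)\le m\implies\mathbb E[e_\lambda(Y)]\le A\quad\text{for all }\lambda\in[0,1], \tag{15}
$$

$$
L(\beta)>m\implies\mathbb E[1/e_\lambda(Y)]<B\quad\text{for some }\lambda\in[0,1). \tag{16}
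$$

Again the same implications hold for $\hat L$ and $\hat{\mathbb E}$.

**Proof of (5).** Fix $m>L(\alpha)$. By (15), $\max\varphi\le A$. On the event $\{\hat L(\beta)>m\}$, the empirical version of (16) gives a $\lambda$ with $\hat{\mathbb E}[1/e_\lambda(Y)]<B$. By the AM–GM inequality, $W_\lambda>B^{-n}$ for this $\lambda$. Lemma B.1 yields

$$
\mathbb P\big(\hat L(\beta)>m\big)\le A^nB^n=\cos^{2n}(\beta-\alpha).
$$

Letting $m\downarrow L(\alpha)$ proves (5).

**Proof of (6).** The event is $\{\hat L(\alpha)<L(\beta)\}$, so we may assume $L(\beta)>0$. Fix $0<m<L(\beta)$, and take the deterministic $\lambda$ given by (16). On $\{\hat L(\alpha)\le m\}$, the empirical version of (15) and AM–GM give $1/W_\lambda\ge A^{-n}$. By Markov's inequality,

$$
\mathbb P\big(\hat L(\alpha)\le m\big)\le A^n\,\mathbb E[1/W_\lambda]\le A^nB^n.
$$

Letting $m\uparrow L(\beta)$ proves (6).

**Sharpness.** On $\mathcal Z=\{0,1\}$, let $\ell(0)=v$, $\ell(1)=M$ and $P_\theta(\{1\})=\sin^2\theta$ for $\theta\in[0,\pi/2]$. Since $\angle(P_\theta,P_{\theta'})=|\theta-\theta'|$,

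$$
U_\infty(\alpha,P_\theta)=R(\alpha,P_\theta)=M-(M-v)\cos^2\big(\min\{\alpha+\theta,\pi/2\}\big). \tag{17}
$$

Under $P_\theta$, the event $\hat P_n=P_0$ has probability $\cos^{2n}\theta$. If $v<M$, $\beta<\pi/2$ and $\theta>\beta-\alpha$, it is contained in the event in (5). Let $\theta\downarrow\beta-\alpha$. ∎

### B.3 Proofs of Corollary 3.2 and Proposition 3.3

We use two standard facts about the angle.

- **(a)** If $\angle(P,Q)\le\theta_1+\theta_2$ with $\theta_1,\theta_2\ge0$, then some $P'$ satisfies $\angle(P,P')\le\theta_1$ and $\angle(P',Q)\le\theta_2$. Indeed, the great-circle arc in $L_2$ between the square roots of the two densities consists of nonnegative unit vectors.
- **(b)** The total variation distance is at most $\sin\angle(P,Q)$. This follows by applying Cauchy–Schwarz to $\frac12\int|\sqrt{dP}-\sqrt{dQ}|\,(\sqrt{dP}+\sqrt{dQ})$.

*Proof of Corollary 3.2.* Inequality (7) follows from part 1 of Theorem 2.2 and (5) with $\beta=\alpha+\varepsilon$. The first inequality in (8) follows likewise from (6) at the angles $\alpha+\varepsilon$ and $\alpha+2\varepsilon$. In each case the claim is trivial if the larger angle reaches $\pi/2$.

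Finally, in the canonical problem $R=U_\infty$, and facts (a) and (b) give $U_\infty(\alpha+\eta,P)\le U_\infty(\alpha,P)+M\eta$ for all $\eta\ge0$. This is the second inequality in (8). ∎

*Proof of Proposition 3.3.* For part 1, use the two-point problem of (17) with $\theta<\varepsilon_{n,\delta}$. All observed losses equal $v$ with probability at least $\cos^{2n}\theta>\delta$. Validity forces $C(v,\dots,v)\ge R(\alpha,P_\theta)$. Now let $\theta\uparrow\varepsilon_{n,\delta}$. On this sample the empirical variance is zero, so (4), (17) and part 1 of Theorem 2.2 show that (7) attains equality for all $d\ge2$.

For part 2, the law of $C$ depends only on the law of the loss, so we may work in the canonical problem. Let $\eta=\varepsilon_{n,4\delta}$ and $r<R(\alpha+\eta,P)$. By (a), there is $P'$ with $\angle(P,P')\le\eta$ and $R(\alpha,P')>r$. The event $E=\{C>r\}$ then satisfies $P'^{\,n}(E^c)\le\delta$. Applying Cauchy–Schwarz on $E$ and on $E^c$,

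$$
2\sqrt\delta=\cos^n\eta\le\int\sqrt{dP^n\,dP'^{\,n}}\le\sqrt{P^n(E)}+\sqrt\delta.
$$

Thus $P^n(C>r)\ge\delta$. Letting $r\uparrow R(\alpha+\eta,P)=U_\infty(\alpha+\eta,P)$ completes the proof. ∎
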